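# NEWTON AND QUASI-NEWTON METHODS FOR SYSTEMS OF PC¹ EQUATIONS WITH UNIFORM RATES AT NEARLY DEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The superlinear convergence theorem of Kojima and Shindo for PC¹ equations holds in a neighborhood that collapses as the solution approaches a piece not containing it. This paper removes that dependence. We assume that the $m$ pieces meeting a ball around the solution have nonsingular Lipschitz Jacobians, that an error bound holds on the ball, and that initial matrices are accurate to a fixed tolerance. A one-matrix Broyden method with a residual test and a fallback step then converges Q-superlinearly and doubly exponentially. Its radius and rate are explicit and do not involve the distances from the solution to the pieces. The fallback is called $O(m\log 2\kappa)$ times, where $\kappa$ is a condition number, and $O(n\log 2\kappa)$ times for complementarity problems in $R^n$. For deterministic methods, such a uniform rate requires the error bound and a delay proportional to $m$.

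## 1. Introduction

Broyden's method [2] solves a system of $C^1$ equations $f(x)=0$ in $R^n$ by correcting an approximate Jacobian with a matrix of rank one at each step. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $B_r(x)$ for the closed ball of radius $r$ about $x$.

**Algorithm QN.** (Broyden's method.)

Step 0. Take a point $x$ and a nonsingular matrix $A$.

Step 1. If $f(x)=0$, stop. Otherwise solve $As=-f(x)$.

Step 2. Replace $A$ by
$$A+\{f(x+s)-f(x)-As\}s^T/\|s\|^2, \tag{1.1}$$
replace $x$ by $x+s$, and return to Step 1.

Near a zero with a nonsingular Lipschitz Jacobian, and with a good initial matrix, the method converges Q-superlinearly (Broyden, Dennis and Moré [3]) and $2n$-step quadratically (Gay [7]). Lin, Ye and Zhang [15] give explicit superlinear rates.

Kojima and Shindo [13] extended the method to a PC¹ mapping $F$, which agrees with a $C^1$ mapping $f_i$ on each piece $U_i$ of a subdivision of $R^n$. Their Algorithm EQN keeps one matrix for each piece visited and always works with a piece containing the current point. Their main result [13, Theorem 3] is local Q-superlinear convergence to a solution $z$, provided the pieces containing $z$ have nonsingular Lipschitz Jacobians and the initial matrices are accurate.

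They motivated this work by solutions that lie very near a boundary between pieces. Their theorem covers a solution exactly on such a boundary, but says little about one merely close to it. Let $d$ be the distance from $z$ to the nearest piece that does not contain $z$. The radius of convergence in their proof is less than $d$. Example 2 below shows that Algorithm EQN can indeed cycle at a distance of order $d$ on a well-conditioned problem.

Our aim is a theorem in which $d$ does not appear. We assume nonsingularity and Lipschitz continuity for all $m$ pieces meeting a fixed ball around $z$, and an error bound on that ball (Condition 1). On a small enough ball, these assumptions follow from those of [13]. We accept a step if it halves $\|F\|$, and otherwise call a fallback procedure that does so. For initial matrices within a fixed tolerance, and initial points in a ball whose radius is independent of $d$, we prove the following. Here $\kappa$ is the condition number defined in Section 3.

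- The fallback is called at most $N$ times, where $N\le(m-1)\lceil\log_2(40\kappa^2)\rceil$. For complementarity problems, which have $2^n$ pieces, $m-1$ can be replaced by $4n/3$.
- With this safeguard, Algorithm EQN converges Q-superlinearly at a rate independent of $d$ (Theorem 2). This contains [13, Theorem 3].
- A variant that stores one matrix converges Q-superlinearly and satisfies
$$\|y^q-z\|\le\kappa\,2^{1-2^k}\|y^0-z\|,\qquad k=\lfloor q/(2n)\rfloor-2N .$$
This is our main result (Theorem 3).

Given the constants of Condition 1, a fallback always exists, but the general one costs exponentially many evaluations in $n$. When the convex hull of the Jacobians is uniformly nonsingular, we give one whose cost is polynomial in $m$ and $\kappa$. For complementarity problems it is polynomial in $n$ and $\kappa$.

Quasi-Newton methods for nonsmooth equations have been studied extensively since [13]. Ip and Kyparisis [11] and Qi [16] obtain superlinear convergence when $F$ is differentiable at $z$. Sun and Han [20] and Han and Sun [10] dispense with differentiability for complementarity problems and normal maps, and also avoid storing a matrix for each piece. Like the local semismooth Newton theorem of Qi and Sun [17], these results concern one fixed solution, and they give no rate that remains valid as $d\to0$. Neighborhoods independent of $d$ are available for methods that solve a piecewise linear subproblem at every iteration; see Josephy [12], Dontchev and Rockafellar [6], and Griewank et al. [9]. Those methods need a piecewise linear model of $F$ and a solver for it, which [13] set out to avoid. We know of no earlier superlinear rate independent of $d$ for general PC¹ systems.

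Several of our ingredients are known. Continuing with one smooth system is the principle of active-set methods such as that of Daryina, Izmailov and Solodov [5]. Pairing a fast step with a linearly convergent fallback is also standard; see Charisopoulos and Davis [4]. The usual argument waits until only pieces containing $z$ can occur, which allows a number of fallback calls of order $\log(1/d)$. We show instead that a piece can cause a failure only when the residual is at most a fixed multiple of that piece's distance from $z$, and that it disappears soon afterwards. This count resembles the strongly polynomial analyses of Radzik [18] and Ye [21] for linear problems.

Section 2 introduces the depth of a subdivision. Section 3 proves the counting lemma and applies it to the Newton method, and Section 4 treats the quasi-Newton methods. Section 5 constructs fallback procedures, and Section 6 gives lower bounds.

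## 2. PC¹ Mappings and the Depth of a Subdivision

We use the setting of [13]. A *subdivision* is a countable, locally finite cover of $R^n$ by closed sets $U_i$, called *pieces*, which have disjoint interiors and are the closures of their interiors. A mapping $F:R^n\to R^n$ is *PC¹* on it if $F=f_i$ on $U_i$ for $C^1$ mappings $f_i:R^n\to R^n$.

Fix a zero $z$ of $F$ and a ball $D=B_\rho(z)$ with $0<\rho<\infty$. Let $\Lambda_D$ index the pieces that meet $D$, let $m$ be their number, and put $d_i=\operatorname{dist}(z,U_i)$. Let $\mathcal V$ be the convex hull of $\{Df_i(x):x\in D,\ i\in\Lambda_D\}$.

**Definition.** The *depth* $\ell$ is the greatest length of a sequence of positive numbers taken from $\{d_i:i\in\Lambda_D\}$ in which each term is at most half of the preceding one. If every such $d_i$ is zero, then $\ell=0$.

**Example 1.** (Complementarity problems.) Let $y^+$ and $y^-$ be the componentwise maximum and minimum of $y$ and $0$. The problem $x\ge0$, $f(x)\ge0$, $x^Tf(x)=0$ is equivalent, through $x=y^+$, to
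$$F(y)=f(y^+)+y^-=0 .$$
The pieces are the orthants $U_S$, where $S\subset\{1,\dots,n\}$ lists the nonnegative coordinates. If $\Pi_S$ is the projection onto those coordinates, then $f_S(y)=f(\Pi_Sy)+(I-\Pi_S)y$.

**Lemma 1.**

(A) $\ell\le m-1$.

(B) For the orthant subdivision, $\ell\le4n/3$.

(C) For $x,y\in D$ there is a $V\in\mathcal V$ with $F(y)-F(x)=V(y-x)$.

**Proof:** (A) holds because some piece contains $z$.

(B) Let $\lambda_1,\dots,\lambda_\ell$ be a sequence as in the definition. Then $\lambda_k^2=\sum_{j\in T_k}z_j^2$, where $T_k$ is the set of coordinates in which $z$ has the wrong sign for the $k$-th orthant. For fixed $j$, the numbers $z_j^2/\lambda_k^2$ with $j\in T_k$ are at most $1$ and grow by a factor of at least $4$ with $k$. Hence
$$\ell=\sum_k\sum_{j\in T_k}z_j^2/\lambda_k^2\le n(1+4^{-1}+4^{-2}+\cdots)=4n/3 .$$

(C) Move along the segment from $x$ to $y$. Finitely many closed pieces cover it, so until $y$ is reached some piece contains both the current point and a later one. Jump to the last point of the segment in that piece, and repeat. No piece is used twice. On each jump the increment of $F$ is that of some $f_i$, and integrating $Df_i$ gives the assertion. (Q.E.D.)

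**Example 2.** This example is adapted from Ben Gharbia and Gilbert [1]. In Example 1 take $\varepsilon>0$ and
$$f(x)=\begin{pmatrix}1&0&3/2\\3/2&1&0\\0&3/2&1\end{pmatrix}x+\varepsilon\begin{pmatrix}1\\1\\1\end{pmatrix}.$$
The solution is $z=-\varepsilon(1,1,1)$, and $d=\varepsilon$. The zeros of $f_{\{1\}},f_{\{2\}},f_{\{3\}}$ are
$$\varepsilon(-1,\tfrac12,-1),\qquad\varepsilon(-1,-1,\tfrac12),\qquad\varepsilon(\tfrac12,-1,-1).$$
They lie in the interiors of $U_{\{2\}},U_{\{3\}},U_{\{1\}}$ respectively, so the extended Newton method of [13] cycles through them. Algorithm EQN with exact initial matrices does the same, since (1.1) leaves the matrix of an affine mapping unchanged.

The cycle lies at distance $3\varepsilon/2$ from $z$, although the Jacobians do not depend on $\varepsilon$. A radius of convergence independent of $d$ therefore requires a change in the algorithms.

## 3. The Newton Method with a Residual Test

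We work under the following assumption.

**Condition 1.** There are constants $L,M>0$ and $K\ge0$ such that, for all $i\in\Lambda_D$ and $x,y\in D$,

(a) $Df_i(z)$ is nonsingular and $\|Df_i(z)^{-1}\|\le L$,

(b) $\|Df_i(x)\|\le M$ and $\|Df_i(y)-Df_i(x)\|\le K\|y-x\|$,

(c) $\|y-z\|\le L\|F(y)\|$.

With the convention $1/0=\infty$, put
$$\kappa=LM\ge1,\qquad \eta=\min\Big\{\frac\rho5,\frac1{128\kappa KL}\Big\},\qquad\gamma=\frac\eta\kappa,\qquad N=\ell\,\lceil\log_2(40\kappa^2)\rceil. \tag{3.1}$$

Call $y$ *admissible* if $y\in D$ and $L\|F(y)\|\le\eta$. By (c), admissible points lie in $B_\eta(z)$. A *halving procedure* is any rule which, given an admissible $y\ne z$, returns a point $y'\in D$ with $\|F(y')\|\le\|F(y)\|/2$. This is our fallback. Section 5 shows that one always exists under Condition 1.

**Algorithm RN.** (The Newton method with a residual test.)

Step 0. Take $y^0$ and set $q\leftarrow0$.

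Step 1. Select a piece $U_i$ containing $y^q$.

Step 2. If $F(y^q)=0$, stop. Otherwise solve $Df_i(y^q)s=-f_i(y^q)$ and form the trial point $x=y^q+s$.

Step 3. If $\|F(x)\|\le\|F(y^q)\|/2$, set $y^{q+1}\leftarrow x$, increase $q$ by one, and go to Step 2. Otherwise obtain $y^{q+1}$ from $y^q$ by the halving procedure, increase $q$ by one, and go to Step 1.

The iteration is *accepted* in the first case of Step 3 and *rejected* in the second. A *run* consists of the iterations between two executions of Step 1, and $U_i$ is its *working piece*. The iterates of a run may leave the working piece. We write $r_q=\|F(y^q)\|$.

**Lemma 2.** Suppose that Condition 1 holds.

(A) $F$ is $M$-Lipschitz on $D$, and every point of $B_\gamma(z)$ is admissible.

(B) If $U_i$ contains an admissible point $y$, then $\|Df_i(x)^{-1}\|\le2L$ on $B_{5\eta}(z)$, and $f_i$ has exactly one zero $z_i$ in this ball. Moreover,
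$$\|y-z_i\|\le2L\|F(y)\|,\qquad B_{2\eta}(z_i)\subset B_{5\eta}(z)\subset D,\qquad\|z_i-z\|\le4\kappa d_i .$$

**Proof:** (A) follows from Lemma 1 (C).

(B) On $B_{5\eta}(z)$ we have $\|Df_i(x)-Df_i(z)\|\le5K\eta\le1/(2L)$. This gives the bound on the inverse. It also shows that $\Phi(x)=x-Df_i(z)^{-1}f_i(x)$ is $\frac12$-Lipschitz there, and hence
$$\|x-x'\|\le2L\|f_i(x)-f_i(x')\|\qquad(x,x'\in B_{5\eta}(z)).$$
Since $\|\Phi(y)-y\|\le L\|F(y)\|$, the mapping $\Phi$ sends the ball of radius $2L\|F(y)\|$ about $y$ into itself. That ball lies in $B_{3\eta}(z)$, and $z_i$ is the fixed point of $\Phi$ in it.

Finally, let $w\in D$ be a point of $U_i$ nearest to $z$. Then $\|f_i(z)\|\le\|F(w)\|+Md_i\le2Md_i$, so that $\|z_i-z\|\le2L\|f_i(z)\|\le4\kappa d_i$. (Q.E.D.)

The next lemma does not depend on how the trial point is computed, so we can use it again in Section 4.

**Lemma 3.** Suppose that Condition 1 holds and $\|y^0-z\|\le\gamma$. Consider a method of the form of Algorithm RN, with any rule for the trial point, which may also return to Step 1 after an accepted iteration. Assume that, as long as the iterates are admissible, each trial point is defined and satisfies
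$$\|x-z_i\|\le\|y^q-z_i\|/(4\kappa), \tag{3.2}$$
where $U_i$ is the working piece. Then:

(A) All iterates are admissible, and $r_{q+1}\le r_q/2$.

(B) At most $N$ iterations are rejected.

(C) If iteration $q$ is accepted, then $\|y^q-z_i\|/(2L)\le r_q\le\frac52M\|y^q-z_i\|$.

(D) Suppose further that runs end only at rejections, and that for some $p\ge1$
$$\|y^{q+p}-z_i\|\le4KL\|y^q-z_i\|^2 \tag{3.3}$$
whenever iterations $q,\dots,q+p-1$ are accepted. Then $r_{q+p}\le40\kappa KL^2r_q^2$ whenever iterations $q,\dots,q+p$ are accepted. Moreover, every iterate satisfies
$$\|y^q-z\|\le\kappa\,2^{1-2^k}\|y^0-z\|,\qquad k=\lfloor q/p\rfloor-2N. \tag{3.4}$$

**Proof:** (A) A run starting at an admissible point starts in $B_{2\eta}(z_i)$. By (3.2) its trial points stay in that ball, hence in $D$. Either branch of Step 3 thus produces a point of $D$ with at most half the residual, and (A) follows by induction.

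(B) By (3.2), Lemma 2 and Condition 1 (c),
$$\|F(x)\|\le M\|x-z\|\le M\Big\{\frac{\|y^q-z\|}{4\kappa}+\frac54\|z_i-z\|\Big\}\le\frac{r_q}4+5\kappa Md_i .$$
A rejection therefore implies
$$0<r_q<20\kappa Md_i. \tag{3.5}$$
Let $\lambda_j>0$ be the value of $d_i$ at the $j$-th rejection, and let $j'>j$. The run containing the $j'$-th rejection starts at a point $y$ of its own working piece, so
$$\lambda_{j'}\le\|y-z\|\le L\|F(y)\| .$$
At least $j'-j$ iterations lead from the point of the $j$-th rejection to $y$. By (A) and (3.5),
$$\lambda_{j'}\le20\kappa^2\,2^{-(j'-j)}\lambda_j .$$
With $\beta=\lceil\log_2(40\kappa^2)\rceil$, this gives $\lambda_{j+\beta}\le\lambda_j/2$. If there were more than $\ell\beta$ rejections, the sequence $\lambda_1,\lambda_{1+\beta},\dots,\lambda_{1+\ell\beta}$ would contradict the definition of $\ell$.

(C) Put $t=\|y^q-z_i\|$ and $s=y^{q+1}-y^q$. By (3.2), $\frac34t\le\|s\|\le\frac54t$. The assertion follows from
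$$r_q/2\le r_q-r_{q+1}\le M\|s\|,\qquad\|s\|\le L(r_q+r_{q+1})\le\tfrac32Lr_q .$$

(D) Put $c=40\kappa KL^2$. If iterations $q,\dots,q+p$ are accepted, they have the same working piece. Then (C) and (3.3) give
$$r_{q+p}\le\tfrac52M\cdot4KL\,(2Lr_q)^2=cr_q^2 .$$

For (3.4) we may assume $y^q\ne z$ and $k\ge1$. Consider the blocks of iterations $\{jp,\dots,(j+1)p\}$ with $0\le j<\lfloor q/p\rfloor$. Each rejection lies in at most two blocks, so at least $k$ blocks contain none. Across each of these $cr$ is squared, and the residual never increases elsewhere. Since $cr_0\le40\kappa KL\eta<1/2$, we obtain $r_q\le2^{1-2^k}r_0$. Now use $\|y^q-z\|\le Lr_q$ and $r_0\le M\|y^0-z\|$. (Q.E.D.)

**Theorem 1.** Suppose that Condition 1 holds and $\|y^0-z\|\le\gamma$. Then Algorithm RN, with any halving procedure, is well defined and rejects at most $N$ iterations. The inequality $r_{q+1}\le40\kappa KL^2r_q^2$ holds for all but at most $2N$ values of $q$, and (3.4) holds with $p=1$.

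**Proof:** For a point $y\in B_{2\eta}(z_i)$, Lemma 2 and Taylor's formula show that the Newton trial point satisfies $\|x-z_i\|\le KL\|y-z_i\|^2$. Since $2KL\eta\le1/(4\kappa)$, this gives (3.2), and also (3.3) with $p=1$. Apply Lemma 3. (Q.E.D.)

## 4. Quasi-Newton Methods with a Residual Test

As in [13], a rule $C(i,y)$ supplies an initial matrix at a point $y\in U_i$. We require
$$\|C(i,y)-Df_i(y)\|\le\delta:=\frac1{64\kappa L}\qquad(y\in U_i\cap D). \tag{4.1}$$
Our first method is Algorithm EQN with the residual test added.

**Algorithm SQN.** (The safeguarded method of Kojima and Shindo.)

Step 0. Take $y^0$ and set $q\leftarrow0$.

Step 1. Select a piece $U_i$ containing $y^q$, keeping the previous one if possible. If it has not been selected before, set $A(i)\leftarrow C(i,y^q)$.

Step 2. If $F(y^q)=0$, stop. Otherwise solve $A(i)s=-f_i(y^q)$ and put $x=y^q+s$.

Step 3. If $\|F(x)\|\le\|F(y^q)\|/2$, set $y^{q+1}\leftarrow x$ and update $A(i)$ by (1.1), applied to $f_i$ at $y^q$. Otherwise obtain $y^{q+1}$ by the halving procedure. Increase $q$ by one and go to Step 1.

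The second method changes its piece only after a rejection, and stores only one matrix.

**Algorithm RQN.** (The one-matrix method.)

Step 0. Take $y^0$ and set $q\leftarrow0$.

Step 1. Select a piece $U_i$ containing $y^q$ and set $A\leftarrow C(i,y^q)$.

Step 2. If $F(y^q)=0$, stop. Otherwise solve $As=-f_i(y^q)$ and put $x=y^q+s$.

Step 3. If $\|F(x)\|\le\|F(y^q)\|/2$, set $y^{q+1}\leftarrow x$, update $A$ by (1.1) applied to $f_i$ at $y^q$, increase $q$ by one, and go to Step 2. Otherwise obtain $y^{q+1}$ by the halving procedure, increase $q$ by one, and go to Step 1.

An accepted iteration evaluates $f_i$ and $F$ once each. Once $A^{-1}$ is available, it takes $O(n^2)$ arithmetic operations.

We need two lemmas. The first is the bounded deterioration estimate of [3], with explicit constants. Put $g=1/(8\kappa)$ and $H=2KL$, and note that $2H\eta\le g/4$.

**Lemma 4.** Suppose that Condition 1 holds. Let $z_i$ be as in Lemma 2, $J=Df_i(z_i)$, and $0<t=\|y-z_i\|\le2\eta$. Let $A=J(I+G)$ with $\|G\|\le g$. Put $s=-A^{-1}f_i(y)$ and $x=y+s$, and write the update (1.1) of $A$ as $J(I+G')$. Put $\hat s=s/\|s\|$, $P=I-\hat s\hat s^T$ and $\sigma=\|x-z_i\|/t$. Then:

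(A) $x-z_i=-Gs-R$ with $\|R\|\le Ht^2/2$. Also $\sigma\le1/(4\kappa)$ and $\frac34t\le\|s\|\le\frac54t$.

(B) $G'=GP+w\hat s^T$ with $\|w\|\le Ht$. In particular, $\|G'\|\le\|G\|+Ht$.

(C) $\sigma^2\le4(\|G\|_F^2-\|G'\|_F^2)+5(Ht)^2$.

Moreover, if $y\in U_i$ and (4.1) holds, then $\|J^{-1}C(i,y)-I\|\le g/2$.

**Proof:** The mapping $J^{-1}Df_i$ is $H$-Lipschitz on $D$ and equals $I$ at $z_i$. Hence $R=J^{-1}f_i(y)-(y-z_i)$ satisfies $\|R\|\le Ht^2/2\le gt/8$. The identity in (A) follows from $(I+G)s=-(y-z_i)-R$. It gives $\sigma\le g(1+\sigma)+g/8$, so that $\sigma\le2g=1/(4\kappa)$. The bounds on $\|s\|$ follow.

(B) holds with $w=\{J^{-1}(f_i(x)-f_i(y))-s\}/\|s\|$. The bound on $w$ holds because the segment from $y$ to $x$ lies in $B_t(z_i)$.

For (C), put $a=\|G\hat s\|$. By (A), $\sigma\le\frac54a+Ht/2$, and so $\sigma^2\le4a^2+(Ht)^2$. By (B), $\|G'\|_F^2=\|G\|_F^2-a^2+\|w\|^2$. These two relations give (C).

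Finally, $\|J^{-1}C(i,y)-I\|\le2L\delta+Ht\le g/2$. (Q.E.D.)

**Lemma 5.** (Gay [7].) Let $f$ be affine with a nonsingular matrix. If the matrices generated by Algorithm QN are nonsingular, then it reaches the zero of $f$ in at most $2n$ iterations.

Under Condition 1,
$$\frac{\|y^{q+1}-z\|}{\|y^q-z\|}\le\kappa\,\frac{r_{q+1}}{r_q}.$$
A bound on $\sum_q(r_{q+1}/r_q)^2$ therefore implies that the iterates reach $z$ or converge to it Q-superlinearly. It also limits the number of iterations in which the ratio can exceed any given level.

**Theorem 2.** Suppose that Condition 1 and (4.1) hold and $\|y^0-z\|\le\gamma$. Then Algorithm SQN, with any halving procedure, is well defined, rejects at most $N$ iterations, and satisfies
$$\sum_q(r_{q+1}/r_q)^2\le mn+200\kappa^4\ell .$$

**Proof:** Let $t_q$ and $\sigma_q$ be the quantities of Lemma 4 at iteration $q$. Since $y^q$ lies in the working piece, Lemma 2 gives $t_q\le2Lr_q\le2\eta\,2^{-q}$ as long as the iterates are admissible. Thus
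$$\sum_qHt_q\le g/2,\qquad\sum_q(Ht_q)^2\le g^2/12. \tag{4.2}$$
The error matrix $G$ of each piece starts with norm at most $g/2$. By Lemma 4 (B) and induction, its norm never exceeds $g$. Hence (3.2) holds and Lemma 3 (A), (B) apply.

Sum Lemma 4 (C) over the accepted iterations, piece by piece. Each initial error has $\|G\|_F^2\le ng^2/4$, so
$$\sum_{\text{accepted}}\sigma_q^2\le mng^2+\tfrac5{12}g^2\le2mng^2 .$$
At an accepted iteration, $r_{q+1}\le M(\sigma_qt_q+\|z_i-z\|)$. Therefore
$$r_{q+1}/r_q\le2\kappa\sigma_q+4\kappa^2\xi_q,\qquad\xi_q=d_i/(Lr_q)\le1 .$$

The positive numbers $d_i$, $i\in\Lambda_D$, are covered by at most $\ell$ intervals $(\lambda/2,\lambda]$. To see this, take the largest of them as the first $\lambda$, then the largest not yet covered, and so on. At the iterations whose $d_i$ lies in one such interval, $\xi_q\le\lambda/(Lr_q)<2$. The numbers $\lambda/(Lr_q)$ at least double from one iteration to the next. Hence $\sum\xi_q^2\le16\ell/3$.

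The accepted iterations thus contribute at most $mn/4+171\kappa^4\ell$ to the sum in the theorem. The rejected ones contribute at most $N/4\le2\kappa^2\ell$. (Q.E.D.)

**Remark.** Assume only the hypothesis of [13, Theorem 3]: each piece containing $z$ has a Jacobian that is nonsingular at $z$ and Lipschitz near $z$. For small $\rho$ no other piece meets $D$, and Condition 1 holds with $\ell=0$. Then no iteration is rejected, so Algorithm SQN is Algorithm EQN. By (3.2) the iterates stay in $B_\gamma(z)$, so (4.1) is needed only there. Thus Theorem 2 contains [13, Theorem 3].

We now come to the main result.

**Theorem 3.** Suppose that Condition 1 and (4.1) hold and $\|y^0-z\|\le\gamma$, with $\gamma$ and $N$ given by (3.1). Then Algorithm RQN, with any halving procedure, is well defined and has the following properties.

(A) It rejects at most $N$ iterations.

(B) $\sum_q(r_{q+1}/r_q)^2\le(n+1)(N+1)$. In particular, the iterates reach $z$ or converge to it Q-superlinearly.

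(C) Every iterate satisfies
$$\|y^q-z\|\le\kappa\,2^{1-2^k}\|y^0-z\|,\qquad k=\lfloor q/(2n)\rfloor-2N .$$

**Proof:** (i) Consider a run that starts at an admissible point. If the current point equals $z_i$ and the algorithm has not stopped, then $s=0$. In that case (3.2) holds and the iteration is rejected.

Otherwise Lemma 4 applies inductively. It shows that after $j$ iterations of the run the distance to $z_i$ is at most $2\eta\,4^{-j}$. Hence (4.2) holds for the sums over the run, and $\|G\|\le g$ throughout. So (3.2) always holds, and Lemma 3 gives (A).

(ii) Summing Lemma 4 (C) over the accepted iterations of one run gives $\sum\sigma_q^2\le2ng^2$. If iterations $q$ and $q+1$ are both accepted, Lemma 3 (C) gives $r_{q+1}/r_q\le5\kappa\sigma_q$. Such iterations contribute at most $50\kappa^2ng^2\le n$ to the sum in (B). A run has at most two other iterations, each contributing at most $1/4$. Since there are at most $N+1$ runs, (B) follows.

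(iii) By Lemma 3 (D), it remains to prove (3.3) with $p=2n$. We follow Gay [7] in comparing with an affine problem, and keep track of the constant.

Number $2n$ consecutive accepted iterations by $j=0,\dots,2n-1$. Let $e_j$ be the iterate minus $z_i$, let $t_j=\|e_j\|$, and let $s_j,G_j,P_j,R_j,w_j$ be as in Lemma 4. Use bars for the quantities produced by Algorithm QN on the mapping $x\mapsto J(x-z_i)$, started from the same point and matrix. They satisfy
$$\bar e_{j+1}=-\bar G_j\bar s_j,\qquad\bar G_{j+1}=\bar G_j\bar P_j .$$
Thus $\|\bar G_j\|\le g\le1/8$, and the matrices are nonsingular. By Lemma 5 there is a first index $j^*\le2n$ with $\bar e_{j^*}=0$.

Put
$$Q=Ht_0^2,\qquad\Delta_j=\|e_j-\bar e_j\|,\qquad X_j=t_j\|G_j-\bar G_j\| .$$
For $j<j^*$ we have $\|s_j-\bar s_j\|\le\Delta_j+\Delta_{j+1}$ and
$$e_{j+1}-\bar e_{j+1}=-(G_j-\bar G_j)s_j-\bar G_j(s_j-\bar s_j)-R_j,$$
$$G_{j+1}-\bar G_{j+1}=(G_j-\bar G_j)P_j+\bar G_j(P_j-\bar P_j)+w_j\hat s_j^T .$$
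The norm $\|P_j-\bar P_j\|$ is the sine of the angle between $s_j$ and $\bar s_j$, so it is at most $\|s_j-\bar s_j\|/\|s_j\|$. Using $\frac34t_j\le\|s_j\|\le\frac54t_j$ and $t_{j+1}\le t_j/4$, we obtain
$$\Delta_{j+1}\le\tfrac54X_j+\tfrac18(\Delta_j+\Delta_{j+1})+\tfrac12Q,$$
$$X_{j+1}\le\tfrac14\{X_j+\tfrac16(\Delta_j+\Delta_{j+1})+Q\}.$$

Suppose that $\Delta_j\le2Q$ and $X_j\le\frac35Q$. The first inequality gives $\Delta_{j+1}\le\frac{12}7Q$, and the second then gives $X_{j+1}\le\frac{17}{30}Q$. Since $\Delta_0=X_0=0$, both bounds hold for all $j\le j^*$. Consequently
$$t_{2n}\le t_{j^*}=\Delta_{j^*}\le2Q=4KLt_0^2,$$
which is (3.3). (Q.E.D.)

## 5. Halving Procedures and Complementarity Problems

The two procedures of this section use the constants $L$ and $M$. The second needs a stronger assumption.

**Condition 2.** Part (b) of Condition 1 holds, and every $V\in\mathcal V$ is nonsingular with $\|V^{-1}\|\le L$.

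By Lemma 1 (C), Condition 2 implies Condition 1.

Fix a rule $i(x)$ that selects a piece containing $x$. Let $\nu$ bound the number of its values on any segment in $D$. We can always take $\nu=m$. For orthants, the rule $S(x)=\{j:x_j>0\}$ allows $\nu=n+1$.

**Lemma 6.**

(A) Under Condition 1 there is a halving procedure using at most $(1+4\kappa)^n$ evaluations of $F$.

(B) Under Condition 2 and (4.1) there is a deterministic halving procedure using $O(\nu\kappa^5)$ evaluations of $F$, $i(\cdot)$ and $C$. The implied constant is absolute.

**Proof:** Let $y$ be admissible and $r=\|F(y)\|>0$.

(A) The ball $B_{Lr}(y)$ lies in $D$ and contains $z$. Take a maximal subset of it whose points are at least $r/(2M)$ apart. By comparison of volumes it has at most $(1+4\kappa)^n$ points. One of them is within $r/(2M)$ of $z$ and so has residual at most $r/2$.

(B) We use the descent scheme of Goldstein [8] in the form of Zhang et al. [22], with a grid in place of random sampling. See Kong and Lewis [14] for another deterministic version. Put
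$$v=F(y)/r,\qquad h=\frac r{2\kappa M}\le\frac\eta2,\qquad T=\lceil10\kappa\nu\rceil,\qquad a(x)=C(i(x),x)^Tv .$$
By Condition 2 and (4.1), every convex combination $b$ of vectors $a(x)$, $x\in D$, satisfies
$$\frac{63}{64L}\le\|b\|\le\frac{65}{64}M. \tag{5.1}$$

Start with $b=a(y)$. Put $u=-b/\|b\|$ and $x_j=y+(j/T)hu$ for $0\le j\le T$. These points lie in $D$. There are two cases.

*Case (a): $a(x_j)^Tu\le-3/(4L)$ for all $j$.* For every $j$ and every $x$ on the segment,
$$v^TDf_{i(x_j)}(x)u\le-\frac3{4L}+\delta+Kh\le-\frac2{3L}.$$
Pass from $x_0$ to $x_T$ by alternating two moves: jump to the last grid point with the same selected piece, and then advance by one grid interval. No piece is used for two jumps, so the single advances have total length at most $\nu h/T\le h/(10\kappa)$. At both ends of a jump, $F$ agrees with the same $f_i$. Hence
$$v^T\{F(x_T)-F(y)\}\le-\frac{2h}{3L}+\Big(\frac2{3L}+M\Big)\frac h{10\kappa}\le-\frac h{2L}.$$
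It follows that
$$\|F(x_T)\|^2\le r^2-rh/L+M^2h^2=\Big(1-\frac1{4\kappa^2}\Big)r^2 .$$
Replace $y$ by the admissible point $x_T$ and start afresh.

*Case (b): some $a=a(x_j)$ has $a^Tu>-3/(4L)$.* By (5.1), $a^Tb\le\frac45\|b\|^2$ and $\|a-b\|^2\le5M^2$. Replace $b$ by $b'=b+\theta(a-b)$, where $\theta=\|b\|^2/(25M^2)<1$, and form a new grid. We have
$$\|b'\|^2\le\|b\|^2-\tfrac25\theta\|b\|^2+5\theta^2M^2=\|b\|^2\Big(1-\frac{\|b\|^2}{125M^2}\Big).$$
Thus $\|b\|^{-2}$ increases by at least $1/(125M^2)$. By (5.1), this case occurs at most $130\kappa^2$ times for one $y$.

The residual is halved after at most $\lceil6\kappa^2\rceil$ occurrences of Case (a). Each grid has $T+1$ points, which gives the stated count. (Q.E.D.)

We can now treat a whole family of problems passing through a degenerate one.

**Corollary.** Let $\bar z\in R^n$. Suppose that the Jacobians of the pieces containing $\bar z$ are Lipschitz near $\bar z$, and that the convex hull of their values at $\bar z$ contains no singular matrix. Then there are $\rho,L,M,K$ such that, for every $z\in B_\rho(\bar z)$, the system $F(y)-F(z)=0$ satisfies Condition 2 at $z$ with these constants. Theorems 1–3 thus hold for all these systems with the same $\gamma$, $\delta$ and $\kappa$.

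Suppose in addition that $F$ is the mapping of Example 1, that (4.1) holds, and that $\|y^0-z\|\le\gamma$. For $0<\varepsilon<1$, Algorithm RQN attains $\|y^q-z\|\le\varepsilon\|y^0-z\|$ within
$$2n\big(2N+\lceil\log_2\log_2(2\kappa/\varepsilon)\rceil\big)$$
iterations, where $N\le\frac{4n}3\lceil\log_2(40\kappa^2)\rceil$. With the procedure of Lemma 6 (B), all rejections together cost $O(n^2\kappa^5\log2\kappa)$ evaluations.

**Proof:** Choose $\rho$ so small that $B_{2\rho}(\bar z)$ meets only pieces containing $\bar z$. By continuity and compactness, after reducing $\rho$ the bounds of Condition 2 hold on that ball. It contains $B_\rho(z)$ for every $z\in B_\rho(\bar z)$. The second part follows from Lemma 1 (B), Theorem 3 and Lemma 6 (B). (Q.E.D.)

In Example 1, the convex hull in the Corollary consists of matrices $Df(\bar z^+)\Theta+I-\Theta$ with $\Theta$ diagonal. Their determinant is affine in each entry of $\Theta$. The hull is therefore nonsingular exactly when the numbers $\det Df_S(\bar z)$, for $\bar z\in U_S$, are nonzero and have one sign. This is Robinson's strong regularity [19]. The bounds of the Corollary then hold however small the nonzero components of $z$ may be.

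In Example 2 all principal minors of the matrix are positive. The same argument shows that Condition 2 holds there on every ball, with $K=0$ and with $L$ and $M$ independent of $\varepsilon$.

## 6. Lower Bounds

We show that neither the dependence on the number of pieces nor the error bound can be removed. It is enough to take $n=1$ and affine pieces.

A *query* names a point. The answer is the index of a piece containing that point, together with the entire mapping $f_i$. A method starts from $y^0=0$, makes $k$ queries, and returns an approximation $\tilde y$. The algorithms above, with $C(i,y)=Df_i(y)$, fit this model.

**Theorem 4.** Fix a deterministic method and an integer $k\ge0$.

(A) There is a PC¹ function with $2k+5$ pieces and a unique zero $z\in(0,1)$ for which $|\tilde y-z|\ge10^{-k-1}$. It satisfies Condition 2 for every $\rho$, with $L=2/3$, $M=3$ and $K=0$.

(B) There is a PC¹ function with four pieces and a unique zero $z\in(0,1)$ for which $|\tilde y-z|\ge4^{-k-3}$. It satisfies (a) and (b) of Condition 1 for every $\rho$, with $L=1$, $M=8$ and $K=0$.

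**Proof:** (A) We construct $F$ while answering the queries. At each stage $F$ is defined outside an open interval $(a,a+\lambda)$, and $F(a)=-\lambda$, $F(a+\lambda)=\lambda$. Initially the interval is $(0,1)$ and $F(y)=2y-1$ outside it.

Given a point $x$, take as the new interval $(a+0.6\lambda,\,a+0.7\lambda)$ if $x\le a+\lambda/2$, and $(a+0.3\lambda,\,a+0.4\lambda)$ otherwise. Assign the values $-\lambda/10$ and $\lambda/10$ to its left and right ends, and interpolate affinely on the two remaining parts. This creates two pieces, with slopes $3/2$ and $3$. The point $x$ is at distance at least $\lambda/10$ from the new interval, so a query at $x$ can be answered.

Apply this step to the $k$ queries and then to $\tilde y$. Fill the last interval with one piece of slope $2$. There are $2k+5$ pieces, all slopes lie in $[3/2,3]$, and the zero lies in the last interval. Hence $|\tilde y-z|\ge10^{-k-1}$.

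(B) Put $\varepsilon=4^{-k-2}$ and answer the queries according to the two-piece function $|y|+\varepsilon$. Among the $k+2$ disjoint intervals $[4^{-j},2\cdot4^{-j}]$, $1\le j\le k+2$, one contains neither a query point nor $\tilde y$. Let $z$ be its midpoint, and define
$$F(y)=\min\{|y|+\varepsilon,\ 8|y-z|\}.$$
The second term attains the minimum only if $|y-z|\le(z+\varepsilon)/7<4^{-j}/2$. Thus $F$ is consistent with all the answers. It has four pieces, one of which consists of two intervals, and $|\tilde y-z|\ge4^{-j}/2\ge4^{-k-3}$. (Q.E.D.)

By (A), no uniform bound can be better than linear during roughly the first $m/2$ queries. For the same class, Theorem 1 gives doubly exponential decrease after at most $16(m-1)$ iterations. With Lemma 6 (A), each of these uses a bounded number of queries. So the linear dependence of the delay on $m$ is optimal for this class.

By (B), without the error bound there is no uniform superlinear rate at all, even with four pieces.

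## 7. Concluding Remark

The upper and lower bounds agree in their dependence on $m$, but we have not determined the best dependence on $n$ and $\kappa$. The order $2^{1/(2n)}$ in Theorem 3 comes from Gay's theorem. By Lemma 3, any other method for $C^1$ equations that satisfies (3.2) and (3.3) carries its order $2^{1/p}$ over to PC¹ systems with the same number $N$.

Under Condition 1 alone, the only halving procedure we have given is exponential in $n$. It would be interesting to find one that is polynomial in $m$, $n$ and $\kappa$ when $F$ is merely assumed to have a Lipschitz inverse.
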